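# The Price of Univariate Loss in Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a univariate loss yields a good ranking when the model can approximate the class probability. We determine what is lost when it cannot. Consider any model class that is closed under monotone recalibration and contains a scorer with rank regret $\varepsilon$. Every loss fixed in advance, including the exponential and the logistic loss, can select a scorer with rank regret of order $\varepsilon^{1/4}$. We construct a loss, adapted to the distribution, whose minimizer over any such class has rank regret $O(\varepsilon^{3/4})$. No univariate loss does better, even for sparse linear models. The adapted loss can be found by refitting. With $k$ fits, the optimal exponent is exactly $\min\{1-(3/4)^k,\,3/4\}$, so five fits are necessary and sufficient to reach the limit of univariate training.

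## 1. Introduction

In bipartite ranking, one learns a scoring function that should place positive instances above negative ones. Its quality is measured by the area under the ROC curve (AUC), or by the *rank loss* $1-\mathrm{AUC}$. Although this criterion is defined on pairs, scorers are often trained by minimizing a *univariate* loss, which looks at one example at a time.

Kotłowski et al. (2011) asked how much ranking performance is given up in this way. They bounded the rank regret by the square root of the exponential or logistic regret, and Agarwal (2014) extended the bound to all strongly proper losses. Both regrets are measured against the Bayes optimum. The bounds therefore say little about the choice that a learner faces: given *one and the same model class*, should it be searched with a univariate or with a pairwise criterion? A class may contain an excellent ranker while all its members have a much larger logistic regret.

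Several results bear on this choice. Rudin et al. (2005) and Mao et al. (2025) relate univariate losses to pairwise *surrogates* within a class. Menon et al. (2012) and Narasimhan & Agarwal (2013) show that isotonic regression turns a good ranker into a good probability estimator, at the cost of another square root. Chaining the two square roots shows that least squares achieves rank regret $O(\varepsilon^{1/4})$ in any class that is closed under recalibration and contains a scorer with rank regret $\varepsilon$. We are not aware of a better general guarantee for any univariate loss. Overlaying classifiers (Clémençon & Vayatis, 2008) and omniprediction (Gopalan et al., 2022; Gibbs & Tibshirani, 2025) address a different problem, since they assemble a predictor outside the class.

In this paper, we settle the question. We let the learner fit the class $k$ times, choose each loss in the light of the earlier fits, and keep one of the fitted models. Exact minimization of the rank loss would give regret $\varepsilon$. The best guarantee for univariate training is $\varepsilon^{\alpha_k}$, with the following exponents:

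| number of fits $k$ | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| $\alpha_k$ | $1/4$ | $7/16$ | $37/64$ | $175/256$ | $3/4$ |

The first four entries are tight up to logarithmic factors, and the last one up to a constant. Thus, standard losses are polynomially worse than the best univariate loss, and the best univariate loss is polynomially worse than the rank loss itself.

We state the problem in Section 2, prove the lower bounds in Section 3, and construct the matching losses in Section 4.

## 2. Setting and Problem Statement

Let $(x,y)$ be drawn from a distribution $P$ on $X\times\{-1,1\}$. We write $Y=(1+y)/2$ and $\eta(x)=P(y=1\mid x)$. The rank loss depends only on the two class-conditional distributions, so we assume equal priors throughout. For unequal priors, this amounts to using the balanced losses of Kotłowski et al. (2011).

A *scorer* is a measurable function $c\colon X\to[0,1]$. A *univariate loss* is a measurable function $\ell\colon\{-1,1\}\times[0,1]\to[0,\infty]$ that is finite for both labels at some score. Margin losses are covered by mapping the extended real line increasingly onto $[0,1]$. The risk of $c$ is $L_\ell(c)=\mathbb E\,\ell(y,c(x))$, and $\mathrm{Reg}_\ell(c)$ is its excess over the Bayes risk. The symbol $\lesssim$ hides absolute constants.

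### 2.1. Ranking

Let primes refer to an independent copy of $(x,y)$. With ties counted as half an error, the rank risk is

$$L_{\rm rank}(c)=\tfrac12-\mathbb E\big[(Y-Y')\,\mathrm{sgn}(c-c')\big].\tag{1}$$

It is minimized by $\eta$, so the rank regret is

$$\mathrm{Reg}_{\rm rank}(c)=\mathbb E\big[\,|\eta-\eta'|-(\eta-\eta')\,\mathrm{sgn}(c-c')\big].\tag{2}$$

The integrand is nonnegative, vanishes on correctly ordered pairs, and equals $|\eta-\eta'|$ on tied pairs.

### 2.2. Problem Statement

A *model class* is a set $\mathcal C$ of scorers such that $\psi\circ c\in\mathcal C$ whenever $c\in\mathcal C$ and $\psi\colon[0,1]\to[0,1]$ is nondecreasing. Examples are decision trees of a given size and linear models with a free monotone link. This closure makes the comparison fair. The rank loss ignores the scale of the scores, and a univariate loss should not be penalized for it either.

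A *fit* takes a loss $\ell$ and a tolerance $\xi>0$, and returns an arbitrary $c\in\mathcal C$ with $L_\ell(c)\le\inf_{\mathcal C}L_\ell+\xi$. A *$k$-fit procedure* is given $\varepsilon$ and requests $k$ fits $c_1,\dots,c_k$. Each request is a function of the joint distribution of the label and the earlier scores. The procedure outputs $\psi\circ c_t$ for some $t$ and some nondecreasing $\psi$.

The *price* $\pi_k(\varepsilon)$ is the infimum, over $k$-fit procedures, of the worst-case rank regret of the output. The worst case is taken over all $P$, all model classes containing a scorer with rank regret at most $\varepsilon$, and all admissible answers of the fits.

**Theorem 2.1.** *Let $0<\varepsilon<1/2$ and $\alpha_k=\min\{1-(3/4)^k,\,3/4\}$. Then*

$$\varepsilon^{\alpha_k}\lesssim\pi_k(\varepsilon)\lesssim\varepsilon^{\alpha_k}\log^{12}(1/\varepsilon)\quad\text{for }k\le4,$$

$$\varepsilon^{3/4}\lesssim\pi_k(\varepsilon)\lesssim\varepsilon^{3/4}\quad\text{for all }k\ge5.$$

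This follows from Theorems 3.1, 3.3 and 4.2 below. Since $\pi_k$ is nondecreasing and at most $1$, it suffices to treat $\varepsilon$ below an absolute constant.

## 3. The Limits of Univariate Loss

### 3.1. Arbitrarily Many Fits

Suppose that a model has to discard some information. A univariate loss charges linearly for what is discarded, so it may concentrate the damage at one score level. The rank loss charges quadratically within each level, so it prefers to spread the damage.

To exploit this, let $x=(j,i,\omega)$ be uniform on $\{1,\dots,N\}\times\{1,\dots,n\}\times\{-1,1\}$, and let

$$\eta(x)=\theta_j+\omega\delta,\qquad\theta_j=\frac{2j-1}{2N},\qquad\delta=\frac1{4N}.$$

We call $j$ a *group* and $(j,i)$ a *feature*. Consider linear models $c(x)=\psi(b_j+w_{ji}\,\omega)$ with nondecreasing $\psi\colon\mathbb R\to[0,1]$. A feature is *dropped* if $w_{ji}=0$. All instances belonging to the dropped features of one group are tied. If a fraction $\varphi_j$ of group $j$ is dropped, (2) therefore gives

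$$\mathrm{Reg}_{\rm rank}(c)\ge\frac1{4N^3}\sum_j\varphi_j^2.\tag{3}$$

Equality holds for the *calibrated* model, which scores dropped features by $\theta_j$ and all others by $\eta$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$, there are a distribution and a class $\mathcal C$ of sparse linear models with the following properties. Some member of $\mathcal C$ has rank regret at most $\varepsilon$. Yet, for every univariate loss $\ell$ and every $c\in\mathcal C$, there is $\tilde c\in\mathcal C$ with $L_\ell(\tilde c)\le L_\ell(c)$ such that every function of $\tilde c$ has rank regret at least $\varepsilon^{3/4}/32$. If $\ell$ is strictly proper, every minimizer has at least this rank regret.*

*Proof.* Take $n=N=\lceil\varepsilon^{-1/4}\rceil$. Let the size of a model be the number of nonzero weights $w_{ji}$ plus the number of groups that contain one. Let $\mathcal C$ consist of the models of size at most $N^2-1$. A model belongs to $\mathcal C$ exactly if it drops a whole group or at least $N+1$ features.

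Dropping one feature per group and one more feature gives $\sum_j\varphi_j^2=(N+3)/N^2$, so the calibrated model has regret at most $N^{-4}\le\varepsilon$. Dropping a whole group forces regret at least $1/(4N^3)\ge\varepsilon^{3/4}/32$.

Now let $c\in\mathcal C$ have finite risk and drop no whole group. Let $p_j$ be the smallest contribution to $L_\ell(c)$ of a feature in group $j$. For each group with a dropped feature, let $p_j+g_j$ be the contribution of such a feature, and let $j_0$ minimize $g_j\ge0$ among these groups. Then

$$L_\ell(c)\ge N\sum_jp_j+(N+1)g_{j_0}.$$

Define $\tilde c$ by dropping all of group $j_0$ and, in every other group, copying the best weight to all features. Its risk is $N\sum_jp_j+Ng_{j_0}$.

If $\ell$ is strictly proper, the calibrated model is optimal for each set of dropped features. Each dropped feature then adds a positive amount to the Bayes risk, depending only on its group. Dropping the cheapest group is thus strictly better than dropping $N+1$ features. □

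The loss in Theorem 3.1 may be chosen with full knowledge of $P$ and $\mathcal C$. One might still hope to escape by reweighting examples or by distilling another model, that is, by using losses $\ell(x,y,z)$ that depend on the instance. This fails as well when the class is accessed only through fits. We say that a real-valued loss $\ell(x,y,z)$ has *precision $Q$* if it depends on $z$ only through a function with at most $Q$ values.

**Theorem 3.2.** *For all $\varepsilon\in(0,1)$, $T$ and $Q$, there are a distribution $P$ and a random model class with the following property. Consider any randomized procedure that knows $P$ and adaptively requests $T$ fits with instance-dependent losses of precision $Q$. With probability at least $0.99$, the class contains a scorer with rank regret at most $\varepsilon$, while every request can be answered by an exact minimizer with rank regret at least $\varepsilon^{3/4}/400$.*

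*Proof.* Take $N=\lceil(4/\varepsilon)^{1/4}\rceil$ and $n$ even. Call a set of features *crude* if it contains at least half of some group. Let $S^*$ contain each feature independently with probability $2/N$. The class consists of all nondecreasing functions of the calibrated models that drop a crude set or $S^*$.

By (3), a crude set forces regret at least $1/(16N^3)\ge\varepsilon^{3/4}/400$. For large $n$, with probability at least $0.995$, the set $S^*$ has all $\varphi_j\le4/N$, which gives regret at most $4/N^4\le\varepsilon$.

Answer each request by the best model with a crude set. The requests are then independent of $S^*$. It remains to show that $S^*$ is never strictly better.

Fix a request and a link $\psi$. Let $g_f$ be the change in risk caused by dropping feature $f$, and let $S^-=\{f:g_f<0\}$. Split each group into a lower and an upper half according to $\max(g_f,0)$. Let $m_j\ge0$ be a value separating the halves of group $j$, and let $m=m_{j_0}$ be the smallest of these values.

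The union of $S^-$ with the lower half of group $j_0$ is crude, and its risk exceeds that of $S^-$ by at most $nm/2$. If $S^*$ contains at least $n/(2N)$ features of every upper half, its risk exceeds that of $S^-$ by at least $nm/2$.

As $\psi$ varies, each group has at most $Q^3$ possible upper halves. By the Chernoff bound, the probability that the last condition fails for some request and some link is at most $TNQ^3e^{-n/(8N)}$. This is below $0.005$ for large $n$. □

### 3.2. Few Fits

With few fits, the learner does not know where its loss should be sensitive. For a convex function $\Phi$ on $(0,1)$, let $\Gamma(a,b)=\Phi(a)+\Phi(b)-2\Phi(\frac{a+b}2)$.

**Lemma 3.1.** *Let $[\theta_0-\delta,\theta_0+\delta]\subset(0,1)$ and $0<\beta\le1/8$. There is $\theta$ with $|\theta-\theta_0|\le\delta/2$ and*

$$\Gamma(\theta-\beta\delta,\theta+\beta\delta)\le16\beta^2\big[\Gamma(\theta_0-\delta,\theta-\beta\delta)+\Gamma(\theta+\beta\delta,\theta_0+\delta)\big].$$

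*Proof.* Rescale so that $\theta_0=0$ and $\delta=1$. We have $\Gamma(a,b)=\int_a^b\min(u-a,b-u)\,d\Phi'(u)$. Let $m$ be the mass of $d\Phi'$ on $[-3/4,3/4]$, and integrate both sides over $\theta\in[-1/2,1/2]$. The left side integrates to at most $\beta^2m$.

For each $u\in[-3/4,3/4]$, we have $|\theta-u|\ge1/4$ for a set of $\theta$ of measure at least $1/2$. For these $\theta$, the point $u$ lies in one of the two outer intervals, at distance at least $1/8$ from its ends. Hence the bracket integrates to at least $m/16$. □

**Theorem 3.3.** *For $k\le4$, we have $\pi_k(\varepsilon)\gtrsim\varepsilon^{\alpha_k}$.*

*Proof.* Put $\delta_1=1/4$ and

$$\delta_{t+1}=(\varepsilon\delta_t^3/256)^{1/4},\qquad\beta_t=\delta_{t+1}/\delta_t,\qquad\rho_t=4\beta_t^2.$$

For small $\varepsilon$, we have $\beta_t\le1/8$ for all $t\le k$. Moreover, $\delta_{k+1}\gtrsim\varepsilon^{\alpha_k}$. Let $\theta_0=1/2$. We will choose numbers $\theta_t$ with $|\theta_t-\theta_{t-1}|\le\delta_t/2$. Writing $l_t=\theta_{t-1}-\delta_t$ and $r_t=\theta_{t-1}+\delta_t$, we then have

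$$l_1<\dots<l_{k+1}<r_{k+1}<\dots<r_1.$$

*The distribution.* We build nested cells $C_t$ of mass $m_t$ on which $\eta$ has mean $\theta_t$, starting with $C_0=X$. At stage $t\le k$, we divide $C_{t-1}$ into three parts:

- a part $C_t^-$ on which $\eta=l_t$;
- a part $C_t^+$ on which $\eta=r_t$;
- a middle part $M_t$ of mass $m_{t-1}/2$ and mean $\theta_t$.

The masses of $C_t^\pm$ are determined by the mean of $C_{t-1}$, and are at least $m_{t-1}/8$. The part $M_t$ consists of $C_t$ and two pieces of mass $\rho_tm_{t-1}$, on which $\eta=l_{t+1}$ and $\eta=r_{t+1}$, respectively. Thus $m_t\ge m_{t-1}/4$. Finally, $C_k$ is halved into $C_{k+1}^-$ and $C_{k+1}^+$, on which $\eta=l_{k+1}$ and $\eta=r_{k+1}$.

*The class.* At each stage $t\le k$, we form two *mixed cells*. One joins the piece with $\eta=l_{t+1}$ to an equal mass taken from $C_t^-$. The other joins the piece with $\eta=r_{t+1}$ to an equal mass taken from $C_t^+$.

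The partition $\Pi_t$ consists of $C_t^-$, $M_t$ and $C_t^+$, together with the mixed cells and the remainders of $C_s^\pm$ for all $s<t$. For $t=k+1$ there is no middle part. Let $\mathcal C$ contain all scorers that are constant on the cells of one of $\Pi_1,\dots,\Pi_{k+1}$.

Score each cell of $\Pi_{k+1}$ by its mean. Every cell contains one value of $\eta$ or two consecutive values, so only ties within mixed cells contribute to (2). The regret is at most

$$\sum_{t\le k}4\rho_t^2\delta_t=64\sum_{t\le k}\beta_t^4\delta_t\le\varepsilon.$$

*The answers.* When the $t$-th loss $\ell$ is requested, let

$$\Phi(\theta)=-\inf_z\{\theta\ell(1,z)+(1-\theta)\ell(-1,z)\}.$$

Choose $\theta_t$ by applying Lemma 3.1 to $(\theta_{t-1},\delta_t,\beta_t)$. The infimal risk on a partition $\Pi$ is $-V(\Pi)$, where $V(\Pi)$ is the sum over cells of the mass times $\Phi$ of the mean.

Whatever happens at later stages, $\eta\in[l_{t+1},r_{t+1}]$ on $C_t$. By convexity, the cells inside $C_t$ contribute at most $m_t(\Phi(l_{t+1})+\Phi(r_{t+1}))/2$ to $V$. Hence, for all $s>t$,

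$$V(\Pi_s)-V(\Pi_t)\le\frac{m_{t-1}}4\Gamma(l_{t+1},r_{t+1})-\rho_tm_{t-1}\big[\Gamma(l_t,l_{t+1})+\Gamma(r_{t+1},r_t)\big]\le0.$$

We may therefore answer with a scorer based on one of $\Pi_1,\dots,\Pi_t$. Its joint distribution with the label and the earlier answers is determined by the first $t$ stages.

All answers are constant on $C_k$. By (2), the output has regret at least $m_k^2\delta_{k+1}\gtrsim\varepsilon^{\alpha_k}$. □

## 4. Adapted Loss Functions

We now construct the matching losses as mixtures of cost-sensitive 0/1 losses (Schervish, 1989). For a finite measure $H$ on $\mathbb R$, let

$$\ell_H(1,z)=\int_{(0,1)}(1-\theta)\mathbb 1[z\le\theta]\,dH(\theta),\qquad\ell_H(-1,z)=\int_{(0,1)}\theta\,\mathbb 1[z>\theta]\,dH(\theta).$$

Tailoring $H$ to the task was proposed by Buja et al. (2005). Hand (2009) observed that the AUC is an average of cost-sensitive losses weighted by the scorer's own score distribution. Our losses add to such a weight a limited amount of smoothing at every scale.

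### 4.1. Score Distributions

We identify a probability measure with its distribution function. Norms and inner products are those of $L^2[0,1]$. An inequality $G\le H$ always means domination of measures.

For a distribution $F$ on $[0,1]$ with mean $1/2$, let $u_F(\theta)=\int_{-\infty}^\theta F$. For two such distributions, write $A\preceq B$ if $u_A\le u_B$, and in that case put

$$\Delta(A,B)=\|A\|^2-\|B\|^2,\qquad\sigma_H(A,B)=\int(u_B-u_A)\,dH.$$

The last integrand is nonnegative and vanishes outside $(0,1)$. For a probability measure $G$ on $\mathbb R$, integration by parts gives $\sigma_G(A,B)=\langle A-B,G\rangle$. Therefore

$$\Delta(A,B)=2\sigma_G(A,B)+\|A-G\|^2-\|B-G\|^2.\tag{4}$$

Taking $G=B$ in (4), and then applying the Cauchy–Schwarz inequality to $\langle A-B,G-B\rangle$, yields

$$\|A-B\|^2\le\Delta(A,B),\qquad\sigma_G(A,B)\le\tfrac12\Delta(A,B)+\sqrt{\Delta(A,B)}\,\|G-B\|.\tag{5}$$

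Let $K$ be the distribution of $\eta(x)$. For a scorer $c$, let $\bar c$ be the isotonic regression of $Y$ on $c$, that is, the least-squares projection of $Y$ onto the nondecreasing functions of $c$. Let $F_c$ be the distribution of $\bar c$. We use two standard properties (Barlow et al., 1972):

- $\mathbb E[Y\mid\bar c]=\bar c$;
- $\mathbb E[(Y-\bar c)g(c)]\le0$ for every bounded nondecreasing $g$.

The next lemma restates known facts in this notation.

**Lemma 4.1.** *For every scorer $c$, we have $F_c\preceq K$ and*

$$\mathrm{Reg}_{\rm rank}(c)\ge\mathrm{Reg}_{\rm rank}(\bar c)=2\Delta(F_c,K),\qquad\mathrm{Reg}_{\ell_H}(c)\ge\mathrm{Reg}_{\ell_H}(\bar c)=\sigma_H(F_c,K).$$

*Proof.* Since $u_{F_c}(\theta)=\mathbb E(\theta-\bar c)_+$ and $\bar c=\mathbb E[\eta\mid\bar c]$, Jensen's inequality gives $F_c\preceq K$.

The function $g(z)=\mathbb E\,\mathrm{sgn}(z-c')$ is nondecreasing. The expectation in (1) therefore satisfies

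$$2\mathbb E[Yg(c)]\le2\mathbb E[\bar c\,g(c)]\le\mathbb E|\bar c-\bar c'|=1-2\|F_c\|^2.$$

Similarly, $L_{\ell_H}(c)=\int_{(0,1)}\big(\theta/2-\mathbb E[(\theta-Y)\mathbb 1[c\le\theta]]\big)\,dH$, and

$$\mathbb E[(\theta-Y)\mathbb 1[c\le\theta]]\le\mathbb E[(\theta-\bar c)\mathbb 1[c\le\theta]]\le u_{F_c}(\theta).$$

Both chains are equalities when $c=\bar c$, and in particular when $c=\eta$. Subtracting the values for $\eta$ gives the claim. □

From now on, fix $c^*\in\mathcal C$ with rank regret at most $\varepsilon$, and write $F^*=F_{c^*}$. Then $\Delta(F^*,K)\le\varepsilon$. We say that $H$ *covers* a distribution $A'$ *within* $e$ if $\|A'-G\|\le e$ for some probability measure $G\le H$.

**Lemma 4.2.** *Let $R>0$, and suppose that*

1. *$\sigma_H(F^*,K)\le R/8$;*
2. *$H$ covers every $A'\preceq K$ with $\|A'-K\|^2\le R$ within $\sqrt{R/2}$.*

*Then a fit of $\ell_H$ with tolerance $R/16$ returns a scorer $c$ with $\sigma_H(F_c,K)\le3R/16$ and $\Delta(F_c,K)\le R$.*

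*Proof.* The first bound follows from Lemma 4.1, because $\mathcal C$ contains the isotonic regression of $Y$ on $c^*$.

Suppose that $\Delta(F_c,K)>R$. By continuity, some mixture $A'$ of $F_c$ and $K$ has $\Delta(A',K)=R$. It also has $\sigma_H(A',K)\le3R/16$ and, by (5), $\|A'-K\|^2\le R$. Applying (4) with a covering measure $G\le H$ gives $R\le3R/8+R/2$, a contradiction. □

### 4.2. Building Blocks

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. For each $s=0,\dots,J$, partition $[0,1]$ into dyadic intervals $I$ of length $2^{-s}$. Let $I^*$ be the closed interval with the same center as $I$ and three times its length.

For nonnegative weights $w=(w_I)$, let $\mu_w$ be the measure with density $\sum_Iw_I\mathbb 1_{I^*}/|I|$, and put

$$\|w\|_s^2=\sum_{|I|=2^{-s}}w_I^2\,|I|.$$

The first lemma serves to verify condition 1 of Lemma 4.2.

**Lemma 4.3.** *If $A$ is a distribution on $[0,1]$ and $w_I\le\Lambda A(I)$ for all $I$, then*

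$$\sigma_{\mu_w}(F^*,K)\lesssim J\Lambda\big(\varepsilon+\sqrt\varepsilon\,\|A-K\|\big)+\sqrt\varepsilon\sum_s\|w\|_s.$$

*Proof.* Let $D=u_K-u_{F^*}$. By (5), $\|D'\|\le\sqrt\varepsilon$. On $I^*$, we have $D\le\inf_ID+\int_{I^*}|D'|$. Hence scale $s$ contributes at most

$$3\sum_{|I|=2^{-s}}w_I\Big(\inf_ID+\int_{I^*}|D'|\Big)\le3\Lambda\,\sigma_A(F^*,K)+9\|w\|_s\|D'\|.$$

Sum over $s$ and bound $\sigma_A(F^*,K)$ by (5). □

For condition 2, we regard a distribution as a set of *particles* $\tau\in(0,1)$, carrying Lebesgue measure and placed by a nondecreasing quantile function. If each particle in a set $T$ is assigned a dyadic interval $I(\tau)$, the *load* $\beta_I$ is the measure of $\{\tau\in T:I(\tau)=I\}$.

**Lemma 4.4.** *Let $B,B'$ be distributions on $[0,1]$ with quantile functions $b,b'$. Suppose that, for each $\tau\in T$, the segment between $b(\tau)$ and $b'(\tau)$ meets $I(\tau)^*$ in length at least $|I(\tau)|/8$. Then*

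$$\sum_s\|\beta\|_s^2\le192\,\|B-B'\|^2.$$

*Proof.* For almost every $\theta$, the number $|B(\theta)-B'(\theta)|$ is the measure of the particles whose segment contains $\theta$. Let $g_I$ be the contribution of the particles assigned to $I$, restricted to $I^*$. Then $\int g_I\ge\beta_I|I|/8$, so $\|g_I\|^2\ge\beta_I^2|I|/192$ by the Cauchy–Schwarz inequality. Since the $g_I$ are nonnegative, $\sum_I\|g_I\|^2\le\|\sum_Ig_I\|^2\le\|B-B'\|^2$. □

Now fix a *reference* distribution $A$ and a distribution $A'$ to be covered, both on $[0,1]$. Let $a$, $a'$ and $\kappa$ be the quantile functions of $A$, $A'$ and $K$, and let $d=|a'-a|$.

A particle is *resting* if $d\le2^{-J-1}$, and *moving* otherwise. A moving particle is assigned the dyadic interval $I$ that contains $a(\tau)$ and satisfies $|I|/2<d(\tau)\le|I|$.

A measure $\nu$ *absorbs* a set $T$ of particles *with error* $e$ if $\nu$ dominates a measure that has the same mass as $T$ and whose distribution function is within $e$ of that of the image of $T$ under $a'$. For disjoint sets of particles, the absorbing measures and the errors add. Absorbing all particles amounts to covering $A'$.

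**Lemma 4.5.** *Let $T$ be a set of moving particles with loads $\beta$.*

1. *If $\lambda_s\ge1$ and $w_I\ge\lambda_s\beta_I$ for $|I|=2^{-s}$, then $\mu_w$ absorbs $T$ with error $\sqrt3\sum_s\|\beta\|_s/\sqrt{\lambda_s}$.*
2. *The image of $T$ under $a$ absorbs $T$ with error $\sqrt3\sum_s\|\beta\|_s$.*
3. *The image of the resting particles under $a$ absorbs them with error $\sqrt\varepsilon$.*

*Proof.* For the first claim, spread each particle assigned to $I$ uniformly over a subinterval of $I^*$ that has length $|I|/\lambda_s$ and contains $a'(\tau)$. Together, these particles produce a density of at most $\lambda_s\beta_I/|I|$ on $I^*$.

The resulting change in the distribution function is supported on $I^*$, is bounded by $\beta_I$, and has $L^1$ norm at most $\beta_I|I|/\lambda_s$. Its squared $L^2$ norm is thus at most $\beta_I^2|I|/\lambda_s$. At each scale, almost every point lies in at most three intervals $I^*$. Summing over scales by the triangle inequality proves the claim.

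For the second claim, place each particle at $a(\tau)$ and repeat the estimate with $\lambda_s=1$. For the third, the change is bounded by $1$ and has $L^1$ norm at most $2^{-J-1}\le\varepsilon$. □

### 4.3. Regret Bound for a Known Distribution

For $R\in[\varepsilon,1]$, let $s_0=\frac13\log_2(1/R)$. Define the *capped weights*

$$v_I=\Lambda_s\min\Big\{A(I),\sqrt{R/|I|}\Big\},\qquad\Lambda_s=2^{17}(1+|s-s_0|)^2,\qquad|I|=2^{-s}.\tag{6}$$

Up to logarithmic factors, the cap produces a weight density that decays with exponent $3/2$ in the distance from a heavy cluster of scores. The exponential loss has this behavior at the scores $0$ and $1$. The loss (6) reproduces it wherever the scores accumulate.

**Lemma 4.6.** *We have*

$$\sigma_{\mu_v}(F^*,K)\lesssim J^3\big(\varepsilon+\sqrt\varepsilon\,\|A-K\|\big)+\sqrt\varepsilon\,R^{1/3}.$$

*Moreover, if $\|A'-K\|^2\le R$, then $\mu_v$ absorbs the moving particles that satisfy $d>2|\kappa-a|$ with error $\sqrt R/2$.*

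*Proof.* At scale $s$, there are $2^s$ intervals, and their masses $A(I)$ sum to one. Hence

$$\|v\|_s^2\le\Lambda_s^2\min\big\{2^sR,\sqrt{2^{-s}R}\big\}\le\Lambda_s^2R^{2/3}\,2^{-|s-s_0|/2},$$

and so $\sum_s\|v\|_s\lesssim R^{1/3}$. Since $\Lambda_s\lesssim J^2$, Lemma 4.3 gives the first claim.

For the particles in the second claim, the segment between $\kappa(\tau)$ and $a'(\tau)$ lies in $I(\tau)^*$ and is longer than $|I(\tau)|/4$. Lemma 4.4 gives $\sum_s\|\beta\|_s^2\le192R$. In particular, $\beta_I\le14\sqrt{R/|I|}$. We also have $\beta_I\le A(I)$.

Thus Lemma 4.5 applies with $\lambda_s=\Lambda_s/14$. As $\sum_s1/\lambda_s\le56\cdot2^{-17}$, the Cauchy–Schwarz inequality bounds the error by $(3\cdot192\cdot56\cdot2^{-17}R)^{1/2}\le\sqrt R/2$. □

The quantity $R^{2/3}$ in this proof has a geometric counterpart, which suggested the construction. It is the largest possible order of the area covered by all caps of area $R$ in a planar convex body of unit area (Bárány & Larman, 1988). Here, the body is the region under the optimal ROC curve.

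**Theorem 4.1.** *For every small $\varepsilon$ and every distribution $K$ of $\eta(x)$, there is a bounded proper loss, depending only on $K$ and $\varepsilon$, with the following property. In every model class that contains a scorer with rank regret at most $\varepsilon$, one fit of this loss followed by isotonic regression has rank regret $O(\varepsilon^{3/4})$.*

*Proof.* Take $A=K$, $R=C\varepsilon^{3/4}$ and $H=K+\mu_v$. By (5) and Lemma 4.6,

$$\sigma_H(F^*,K)\lesssim J^3\varepsilon+C^{1/3}\varepsilon^{3/4}.$$

For a large absolute constant $C$, this gives $\sigma_H(F^*,K)\le R/8$.

Since $a=\kappa$, Lemma 4.6 handles all moving particles. Together with Lemma 4.5, it shows that $H$ covers every $A'$ with $\|A'-K\|^2\le R$ within $\sqrt R/2+\sqrt\varepsilon\le\sqrt{R/2}$. Lemmas 4.2 and 4.1 complete the proof. □

### 4.4. Refitting

A learner does not know $K$, but it knows the score distribution $A$ of its previous fit. The next lemma attaches a window to each particle of $A$. Up to a controlled exception, the particles of $K$ lie within these windows.

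**Lemma 4.7.** *Let $A$ be a distribution on $[0,1]$ with mean $1/2$, and let $G$ be a probability measure with $\|A-G\|^2\le W$. There is a function $h\colon(0,1)\to[0,1]$, depending only on $A$ and $G$, with the following properties.*

1. *If $w_I$ is the measure of $\{\tau:a(\tau)\in I,\ |I|\le8h(\tau)\}$, then $\|w\|_s^2\lesssim W$ for every $s$.*
2. *For every $B\succeq A$, there is a distribution $B^\circ$ with quantile function $b^\circ$ such that $|b^\circ-a|\le h$ and $\|B-B^\circ\|^2\le4\sigma_G(A,B)$.*

*Proof.* Let $\hat A$ be the projection of $2G$ onto the closed convex set $\{B:B\succeq A\}$. Equivalently, $\hat A$ maximizes $\Delta(A,B)-4\sigma_G(A,B)$ over this set. The maximum is nonnegative, and $\Delta(A,\hat A)\le2\sigma_G(A,\hat A)+W$ by (4). Hence $\Delta(A,\hat A)\le2W$.

Let $a^+$ and $a^-$ be the pointwise supremum and infimum of the quantile functions of all $B$ with $A\preceq B\preceq\hat A$. Both are nondecreasing. Put $h=\max\{a^+-a,\ a-a^-\}$.

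*Property 1.* For each such $B$, we have $\int_\theta^1A\ge\int_\theta^1B\ge\int_\theta^1\hat A$ for all $\theta\in[0,1]$. The quantile $b(\tau)$ maximizes $\int_\theta^1(B-\tau)$ over $\theta$. Therefore

$$\int_{b(\tau)}^1(A-\tau)\ \ge\ \max_\theta\int_\theta^1(B-\tau)\ \ge\ \max_\theta\int_\theta^1(\hat A-\tau)=\int_0^1(\hat A-\tau)_+.$$

By continuity, the inequality between the outer terms also holds with $a^\pm(\tau)$ in place of $b(\tau)$. Let $A^\pm$ be the distribution with quantile function $a^\pm$. Integrating over $\tau$ gives

$$\langle A,A^\pm\rangle-\tfrac12\|A^\pm\|^2\ge\tfrac12\|\hat A\|^2,$$

that is, $\|A-A^\pm\|^2\le\Delta(A,\hat A)\le2W$. Each particle counted in $w_I$ has $a^+-a\ge|I|/8$ or $a-a^-\ge|I|/8$. Applying Lemma 4.4 at the single scale $s$ to the pairs $(A,A^+)$ and $(A,A^-)$ proves the property.

*Property 2.* Define $B^\vee$ by $u_{B^\vee}=\max(u_B,u_{\hat A})$. Define $B^\circ$ by letting $u_{B^\circ}$ be the greatest convex minorant of $\min(u_B,u_{\hat A})$. Then $A\preceq B^\circ\preceq\hat A$, so $|b^\circ-a|\le h$. Also, $B^\circ\preceq B$.

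Passing from two functions to their maximum and minimum preserves the sum of the integrals $\int_0^1(u')^2$. Passing to the convex minorant replaces arcs by chords, which cannot increase this integral. Thus

$$\|B^\circ\|^2+\|B^\vee\|^2\le\|B\|^2+\|\hat A\|^2.$$

Using (5) and the optimality of $\hat A$, we obtain

$$\|B-B^\circ\|^2\le\Delta(B^\circ,B)\le\Delta(\hat A,B^\vee)\le4\sigma_G(\hat A,B^\vee)\le4\sigma_G(A,B).$$

The last step holds because $(u_B-u_{\hat A})_+\le u_B-u_A$. □

We call a pair $(A,H)$ a *$\gamma$-pilot* if the following conditions hold:

- $A\preceq K$ and $\sigma_H(A,K)\le\gamma$;
- $H/U$ covers $A$ within $\sqrt{U\gamma}$, for every power of two $U$ with $1\le U\le(\gamma/\varepsilon)^{1/4}$.

**Lemma 4.8.** *There is an absolute constant $C\ge1$ with the following property. Let $\varepsilon\le\gamma\le1$ and*

$$R=C\big(J^3\varepsilon^{1/4}\gamma^{3/4}+\varepsilon^{3/4}\big),\tag{7}$$

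*and suppose that $4R\le\gamma$. From a $\gamma$-pilot, without knowledge of $K$, one can construct a measure $H'$ such that a fit of $\ell_{H'}$ with tolerance $R/16$ returns a scorer $c$ with $\Delta(F_c,K)\le R$. Moreover, $(F_c,H')$ is a $4R$-pilot.*

*Proof.* Let $(A,H)$ be the pilot, and let $\lambda$ be the largest power of two not exceeding $(\gamma/\varepsilon)^{1/4}$. For $U=1,2,4,\dots,\lambda$, choose a probability measure $G_U\le H/U$ with $\|A-G_U\|^2\le U\gamma$. Then $\sigma_{G_U}(A,K)\le\gamma/U$. By (4) and (5) with $G_1$, we get $\|A-K\|^2\le3\gamma$.

Apply Lemma 4.7 to $(A,G_U)$. It yields windows $h_U$ and weights $w^U$, which are known to the learner, and a distribution $K_U$ with quantile function $\kappa_U$, which is used only in the analysis. They satisfy

$$\|w^U\|_s^2\lesssim U\gamma,\qquad|\kappa_U-a|\le h_U,\qquad\|K-K_U\|^2\le4\gamma/U.$$

With $v$ given by (6), define

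$$M=A+\sum_{U\le\lambda}\frac{\mu_{w^U}}U,\qquad H'=\lambda M+\mu_v.$$

*Condition 1 of Lemma 4.2.* Since $w^U_I\le A(I)$, Lemma 4.3 gives $\sigma_{\mu_{w^U}}(F^*,K)\lesssim J\sqrt{U\varepsilon\gamma}$. Together with (5) and Lemma 4.6, this yields

$$\sigma_{H'}(F^*,K)\lesssim J^3\lambda\sqrt{\varepsilon\gamma}+\sqrt\varepsilon\,R^{1/3}\le\big(C^{-1}+C^{-2/3}\big)R.$$

The condition follows if $C$ is large.

*Condition 2 of Lemma 4.2.* Let $A'$ be any distribution on $[0,1]$, and let $\lambda'$ be a power of two with $1\le\lambda'\le\lambda$. Let $T$ consist of the resting particles and of the moving particles with $d\le2|\kappa-a|$. We claim that

$$\lambda'M\text{ absorbs }T\text{ with error }O\big(J^{3/2}\sqrt{\gamma/\lambda'}\big).\tag{8}$$

Place a moving particle of $T$ in $T_U$ if $U\le\lambda'$ is the smallest power of two with $d\le4h_U$. If there is no such $U$, place it in $T_{2\lambda'}$. Let $\beta^U$ be the loads of $T_U$.

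For a particle in $T_1$, we have $|\kappa-a|\ge d/2>|I|/4$. Thus Lemma 4.4 applies to the pair $(A,K)$.

For a particle in $T_U$ with $U\ge2$, we have $|\kappa_{U/2}-a|\le h_{U/2}<d/4$ and $|\kappa-a|\ge d/2$. The segment between $\kappa_{U/2}$ and $\kappa$ therefore meets $I^*$ in length at least $d/4>|I|/8$. Thus Lemma 4.4 applies to the pair $(K_{U/2},K)$.

In both cases,

$$\sum_s\|\beta^U\|_s^2\lesssim\gamma/U,\qquad\text{and hence}\qquad\sum_s\|\beta^U\|_s\lesssim\sqrt{J\gamma/U}.$$

For $U\le\lambda'$, the particles in $T_U$ have $|I|<2d\le8h_U$, so $\beta^U_I\le w^U_I$. By Lemma 4.5, the measure $(\lambda'/U)\mu_{w^U}$ absorbs $T_U$ with error $O(\sqrt{J\gamma/\lambda'})$.

By the same lemma, $A$ absorbs $T_{2\lambda'}$ together with the resting particles. The error is of the same order, because $\varepsilon\le\gamma/\lambda'$. There are $O(J)$ sets $T_U$, which proves (8).

Now let $\|A'-K\|^2\le R$ and take $\lambda'=\lambda$. We have $J^3\gamma/\lambda\le2R/C$, so the error in (8) is at most $\sqrt R/5$ for large $C$. By Lemma 4.6, $\mu_v$ absorbs all remaining particles with error $\sqrt R/2$. Hence $H'$ covers $A'$ within $0.7\sqrt R\le\sqrt{R/2}$.

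Lemma 4.2 now gives $\Delta(F_c,K)\le R$ and $\sigma_{H'}(F_c,K)\le4R$.

*The new pilot.* Let $U\le(4R/\varepsilon)^{1/4}$ be a power of two. Since $4R\le\gamma$, we have $U\le\lambda$. Apply (8) with $A'=K$ and $\lambda'=\lambda/U$. In this case $T$ contains all particles, so for large $C$ the measure $\lambda'M\le H'/U$ covers $K$ within $\sqrt{UR}$. Since $\|F_c-K\|\le\sqrt R$, it covers $F_c$ within $\sqrt{4UR}$. □

**Theorem 4.2.** *We have $\pi_k(\varepsilon)\lesssim\varepsilon^{\alpha_k}\log^{12}(1/\varepsilon)$ for $k\le4$, and $\pi_5(\varepsilon)\lesssim\varepsilon^{3/4}$.*

*Proof.* Let $A$ be the unit mass at $1/2$, and let $H$ be the mass $1/\varepsilon$ at $0$. Then $\sigma_H(A,K)=0$, and $(A,H)$ is a $1$-pilot for every $K$.

Starting from $\gamma_0=1$, apply Lemma 4.8 repeatedly. By (7),

$$\gamma_k=4C\big(J^3\varepsilon^{1/4}\gamma_{k-1}^{3/4}+\varepsilon^{3/4}\big).$$

By induction, $\varepsilon^{\alpha_k}\le\gamma_k\lesssim J^{12}\varepsilon^{\alpha_k}$ for $k\le4$. One more step gives

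$$\gamma_5\lesssim J^{12}\varepsilon^{781/1024}+\varepsilon^{3/4}\lesssim\varepsilon^{3/4},$$

because $781/1024>3/4$. For small $\varepsilon$, these bounds also show that $\gamma_k\le\gamma_{k-1}$ for $k\le5$, as the lemma requires.

The procedure outputs the isotonic regression of $Y$ on the last fit. By Lemma 4.1, its rank regret is at most $\gamma_k/2$. □

**Remark.** After Lemma 4.1, the only property of $K$ that we used is that $F_c\preceq K$ for all $c\in\mathcal C$. We may therefore define $K$ by $u_K=\sup_{c\in\mathcal C}u_{F_c}$, which corresponds to the ROC convex hull of the class. If the best AUC in the class is within $\varepsilon$ of the area under this hull, five fits come within $O(\varepsilon^{3/4})$ of the best AUC, however far the class is from the Bayes ranker. In this form, the result is also meaningful when $P$ is the balanced empirical distribution of a training set.

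## 5. Conclusions

We have determined how much ranking performance is lost when a model class is searched with a univariate loss. If the class can rank with regret $\varepsilon$, a loss fixed in advance guarantees only $\varepsilon^{1/4}$. A loss adapted to the score distribution guarantees $\varepsilon^{3/4}$, and five fits suffice to attain this guarantee. Four fits do not suffice, and no number of further fits improves the exponent.

These are worst-case statements with large constants. Their benchmark is exact minimization of the rank loss, and they count fits without regard to the cost of computing one. Two questions remain open: whether the logarithmic factors for two, three and four fits can be removed, and how the price depends on an individual optimal ROC curve.
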